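# Optimal Freshness Crawl Under Hidden Politeness Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PoliteBinaryLambdaCrawl, due to Kolobov, Peres, Lubetzky, and Horvitz, finds the optimal freshness crawl policy by trying a policy and repairing the politeness constraints that it violates. It took at most six iterations in their experiments, but can take $m$ iterations on $m$ hosts. We determine how far any algorithm of this kind can improve on it. We assume that page parameters are known, and that each host's rate limit is fixed and is revealed exactly when a tried policy exceeds it. Let $\kappa(m)\sim\ln m/\ln\ln m$ be the least $k$ with $k!\ge m$. If every tried policy must fit the crawler's request budget, the best deterministic algorithm needs $\kappa(m)+O(1)$ rounds in the worst case. If only the previously unverified part of each policy must fit, it needs $\kappa(m)-1$ or $\kappa(m)$ rounds. In both models, for any fixed $\delta>0$, even a randomized algorithm can be held to a vanishing fraction of the optimal freshness for $(1-\delta)\kappa(m)$ rounds. We also find the exact worst-case loss from stopping PoliteBinaryLambdaCrawl after $k$ iterations. As a fraction of total page importance it is $1/9$ for $k=1$ and asymptotically $1/(2k^2)$, whereas the best loss achievable in $k$ rounds is $e^{-\Theta(k\log k)}$.

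**KEYWORDS:** Web crawling; politeness constraint; resource allocation; censored feedback; round complexity; lower bound

## 1 INTRODUCTION

A crawler keeps a search index fresh by dividing a limited request budget among pages that differ in importance and in how often they change. Each host also limits the rate at which it may be crawled. Kolobov et al. [10] solved the resulting optimization problem with PoliteBinaryLambdaCrawl. It computes the best policy without the hosts' limits, fixes every overloaded host at its limit, and repeats on the other hosts. Their analysis allows one iteration per host, yet their experiments with 1,688 constraints never needed more than six.

Although Kolobov et al. treat the limits as input, their algorithm uses a limit's value only after some iterate has violated it. It would therefore work for a crawler that does not know the limits and discovers them by being throttled. For such a crawler, an iteration is a period of actual crawling, and the number of iterations matters more than the computation inside each. How many such rounds are really necessary?

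Two things make this question nontrivial. A trial can test only as much capacity as the crawler has requests to send. Moreover, the crawler does not know which hosts are worth testing, since that depends on the limits of the others.

We show that the answer is the inverse of the factorial function. Throughout, page parameters are known, limits are fixed, and throttling reveals a limit exactly. Call a round *budgeted* if its total rate is at most the crawler's budget $R$. Its *exposure* is the part of its rate that hosts have not previously accepted. Our contributions are:

- **An algorithm.** CautiousProbeCrawl finds the exact optimum on up to $k!$ hosts in $k$ rounds of exposure at most $R$. For any number of hosts, a variant loses at most a $1/k!$ fraction of total importance (Theorem 3.1).
- **Matching lower bounds.** No deterministic algorithm handles more than $(k+1)!$ hosts in $k$ such rounds (Theorem 3.4). Randomization and constant-factor approximation do not change the leading term of the round complexity (Theorem 3.5).
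- **The budgeted round complexity.** A second algorithm uses only budgeted rounds, as PoliteBinaryLambdaCrawl does, and comes within an additive constant of the deterministic lower bound (Theorem 3.6).
- **An exact analysis of PoliteBinaryLambdaCrawl.** We determine its worst-case loss after $k$ iterations for every $k$. Six iterations always come within 0.94% of total importance of the optimum, but the worst-case loss decays only quadratically (Theorem 5.1).

The lower bounds count rounds of interaction with hosts. They do not bound running time when all limits are given in advance.

## 2 BACKGROUND AND ASSUMPTIONS

We first recall the optimization problem and then define how a crawler learns about its constraints.

### 2.1 Freshness Crawl Optimization

There are $n$ pages, partitioned into nonempty sets $S_1,\dots,S_m$ by host. Page $i$ has importance $\mu_i>0$ and change rate $\Delta_i>0$. Host $h$ has a limit $R_h\in(0,\infty]$. We choose the time unit so that $R=1$. The problem of [10], which builds on [1, 4], is to maximize

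$$F(\vec\rho)=\sum_i\frac{\mu_i\rho_i}{\rho_i+\Delta_i}\quad\text{subject to}\quad \vec\rho\ge0,\quad \sum_i\rho_i\le1,\quad \sum_{i\in S_h}\rho_i\le R_h\ \ \forall h. \tag{1}$$

Let $F^*$ be its value, and write $M_h=\sum_{i\in S_h}\mu_i$ and $M=\sum_hM_h$. The *loss* of a feasible policy is $(F^*-F)/M$.

Given a total rate $x$ for host $h$, BinaryLambdaCrawl [1] divides it optimally among the host's pages, achieving freshness $V_h(x)\in[0,M_h]$. We therefore identify a policy with its vector $\vec x$ of host rates. Writing $t_+=\max\{t,0\}$, define

$$f_h(\lambda)=\sum_{i\in S_h}\left(\sqrt{\mu_i\Delta_i/\lambda}-\Delta_i\right)_+,\qquad f_h(0)=\infty .$$

The function $f_h$ is non-increasing. The function $V_h$ is increasing and strictly concave, and $f_h(V_h'(x))=x$ for all $x\ge0$. By the Karush–Kuhn–Tucker conditions, the unique optimum of (1) is

$$x_h^*=\min\{R_h,f_h(\lambda^*)\} \tag{2}$$

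for some $\lambda^*\ge0$, where $\lambda^*=0$ or $\sum_hx_h^*=1$.

### 2.2 Hidden Constraints on Crawl Rate

**Definition 2.1.** In a *round*, the crawler tries a vector $\vec x\ge0$, and host $h$ serves the rate $\min\{x_h,R_h\}$. If $x_h>R_h$, the crawler learns $R_h$ and the host becomes *closed*. Otherwise it learns only that $R_h\ge x_h$. A host that is not closed is *open*.

Let $\ell_h$ be the largest rate that host $h$ has served so far, initially 0. Thus $\ell_h\le R_h$, with equality for closed hosts.

**Definition 2.2.** A round is *budgeted* if $\sum_hx_h\le1$. Its *exposure* is $\sum_{h\text{ open}}(x_h-\ell_h)_+$.

Every budgeted round has exposure at most 1. Some restriction of this kind is needed, since otherwise one round with $x_h=1$ for all $h$ reveals everything relevant.

## 3 OPTIMAL CRAWL UNDER HIDDEN POLITENESS CONSTRAINTS

We state the problem, give an algorithm with bounded exposure, and prove that it is nearly optimal. We then strengthen the upper bound to budgeted rounds.

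### 3.1 The Formal Model

**Problem 1** (Optimal policy under hidden politeness constraints).

**Input:** the page parameters and the host partition, with access to the limits only through rounds.

**Output:** the optimal policy $\vec x^{\,*}$ for (1).

We use the following notation.

- $\kappa(m)$ is the least $k\ge1$ with $k!\ge m$.
- The *price* of host $h$ is $p_h=V_h'(\ell_h)>0$. It never increases over time, and $f_h(p_h)=\ell_h$.
- $P(\lambda)=\sum_g\min\{\ell_g,f_g(\lambda)\}$ is the verified demand at price $\lambda$. It is non-increasing in $\lambda$ and non-decreasing over time.
- The *slack* of host $h$ is $y_h=(1-P(p_h))_+$.
- The *safe policy* $\hat x$ is the optimum of (1) with each $R_h$ replaced by $\ell_h$.
- Host $h$ is *short* if $\ell_h<x_h^*$.

The safe policy is always feasible. It is at least as good as the policy $(\min\{\ell_h,x_h^*\})_h$, so

$$F^*-F(\hat x)\le\sum_{h\text{ short}}M_h. \tag{3}$$

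In particular, it is optimal when no host is short.

### 3.2 The Approach

The slack of a host is the budget left after serving all verified demand that is at least as valuable as this host's next request. Our algorithm runs the safe policy and adds a probe to each open host. With $j$ rounds to go, the probe is proportional to the $j$-th power of the host's slack.

A host that refuses its probe is closed. A host that accepts it loses slack, and so does every host of lower price. We will see that this makes room for the coefficient of the probes to grow by a factor proportional to $j$, which produces the factorial.

> **Algorithm 1: CautiousProbeCrawl**
>
> **Input:** number of rounds $k\ge1$; exposure bound $\varepsilon\in(0,1]$; positive host weights $\pi_h$ summing to 1.
>
> 1. Let $c_j=\varepsilon^{k-j}k!/j!$ for $0\le j\le k$.
> 2. **for** $j=k,k-1,\dots,1$ **do**
>    - Compute the safe policy $\hat x$ and the slacks $y_h$.
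>    - Let $d_h=\varepsilon c_j\pi_hy_h^{\,j}$ for open hosts and $d_h=0$ for closed hosts.
>    - Try $\hat x+\vec d$ and update $\vec\ell$.
> 3. Return the safe policy.

### 3.3 Correctness

**Theorem 3.1.** *Every round of Algorithm 1 has exposure at most $\varepsilon$ and total rate at most $1+\varepsilon$. At the end,*

$$\sum_{h\text{ short}}\pi_h<\frac1{\varepsilon^kk!}.$$

*Hence, with $\pi_h=1/m$, the output is optimal whenever $m\le\varepsilon^kk!$. With $\pi_h=M_h/M$, its loss is less than $1/(\varepsilon^kk!)$ for every $m$.*

The theorem rests on the following invariant. From now on, a zeroth power of a nonnegative number $t$ means 1 if $t>0$ and 0 if $t=0$.

**Lemma 3.2.** *When $j$ rounds remain, $c_j\sum_{h\text{ open}}\pi_hy_h^{\,j}\le1$. The inequality is strict for $j<k$.*

*Proof.* For $j=k$ we have $c_k=1$ and $y_h=1$. Consider the round with index $j\ge1$, and use primes for values after it.

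First, $y_h>0$ implies $\hat x_h=\ell_h$. Indeed, by (2), $\hat x_h=\min\{\ell_h,f_h(\hat\lambda)\}$, where $\hat\lambda=0$ or $P(\hat\lambda)=1$. Since $p_h>0$ and $P(p_h)<1$, in either case $p_h>\hat\lambda$, and so $f_h(\hat\lambda)\ge\ell_h$.

Number the hosts that remain open with $y_h'>0$ as $1,\dots,q$, so that $p_1'\ge\dots\ge p_q'$. If $q=0$ there is nothing to prove. Slacks never increase, so each of these hosts had $y_h>0$ and now has $\ell_h'=\ell_h+d_h$. Define

$$A_h=d_1+\dots+d_h,\qquad z_h=1-P(p_h').$$

Here $P$ is the old function, evaluated at the new price. By monotonicity, $z_1\ge\dots\ge z_q$ and $z_h\le y_h$.

For $g\le h$ we have $f_g(p_h')\ge f_g(p_g')=\ell_g'$. Thus the contribution of host $g$ to the verified demand at price $p_h'$ has grown by $d_g$. No contribution has decreased, so

$$0<y_h'\le z_h-A_h.$$

Put $u_0=1$ and $u_h=1-A_h/z_h>0$, so that $y_h'\le z_hu_h$. Because $z_h$ is non-increasing in $h$,

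$$u_{h-1}-u_h\ \ge\ \frac{d_h}{z_h}\ \ge\ \varepsilon c_j\pi_hz_h^{\,j-1}.$$

Using $c_{j-1}=j\varepsilon c_j$, we obtain

$$c_{j-1}\sum_{h=1}^q\pi_h(y_h')^{j-1}\le\sum_{h=1}^qj(u_{h-1}-u_h)u_h^{\,j-1}\le\sum_{h=1}^q\left(u_{h-1}^{\,j}-u_h^{\,j}\right)=1-u_q^{\,j}<1.\qquad∎$$

*Proof of Theorem 3.1.* The lemma gives $\sum_hd_h\le\varepsilon$ in every round. Since $\hat x_h\le\ell_h$ and $\sum_h\hat x_h\le1$, the bounds on exposure and total rate follow.

A short host $h$ is open, because $\ell_h<R_h$. It has $p_h>\lambda^*$, because $\ell_h<f_h(\lambda^*)$. Consequently,

$$P(p_h)\le\ell_h+\sum_{g\ne h}\min\{R_g,f_g(\lambda^*)\}<\sum_gx_g^*\le1,$$

and $y_h>0$. Lemma 3.2 with $j=0$ now bounds the weight of the short hosts. The last two claims follow from (3). ∎

**Corollary 3.3.** *With $2k$ budgeted rounds, one can find the optimum whenever $m\le k!/2^k$. Alternatively, one can achieve loss below $2^k/k!$ for every $m$.*

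*Proof.* Simulate Algorithm 1 with $\varepsilon=1/2$, replacing any rate above 1 by 1. If a host accepts rate 1, treat its limit as infinite from then on. This agrees with its earlier answers and does not change the feasible set of (1).

Each simulated round now consists of rates in $[0,1]$ with sum at most $3/2$. Split them into two budgeted rounds. If some rate is at least $1/2$, try it alone. Otherwise, add rates to the first round until their sum reaches $1/2$ or none remain. In both cases the rest fit into the second round. ∎

### 3.4 Lower Bounds

The factorial cannot be avoided, even when each host has one page and all pages are equally important.

**Theorem 3.4.** *Suppose that a deterministic algorithm solves every $m$-host instance of Problem 1 in $k$ rounds, each of exposure at most $\varepsilon$. Then*

$$m\le\prod_{j=1}^k(1+j\varepsilon).$$

*In particular, for $\varepsilon=1$, and hence for budgeted rounds, $m\le(k+1)!$ and $k\ge\kappa(m)-1$.*

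*Proof.* Give host $h$ one page with $\mu_h=1$ and $\Delta_h=3h$, and let $R_m=\infty$. For $x\in[0,1]$,

$$V_h'(x)\ge\frac{1}{\Delta_h+2+1/\Delta_h}>\frac1{\Delta_{h+1}}=V_{h+1}'(0).$$

The optimum therefore serves the hosts in order:

$$x_h^*=\min\Big\{R_h,\ \Big(1-\sum_{g<h}R_g\Big)_+\Big\}. \tag{4}$$

An adversary maintains a number $b_h\ge\ell_h$ for each $h<m$, initially a small $\delta>0$. Each of these hosts is either *frozen*, with $R_h=b_h$ permanently, or *live*, meaning that every $R_h\ge b_h$ is consistent with the answers so far. The live hosts form an interval $\{i,\dots,m-1\}$, and initially $i=1$. When $j$ rounds remain, define

$$Y_h=\Big(1-\sum_{g\le h}b_g\Big)_+,\qquad U_j=\sum_{h\text{ live}}Y_h^{\,j}.$$

Suppose that the algorithm now tries $\vec x$. For live $h$, put $d_h=(x_h-b_h)_+$ and $D_h=d_i+\dots+d_h$, with $D_{i-1}=0$. The exposure bound gives $D_{m-1}\le\varepsilon$.

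The adversary chooses a cut $c\in\{i-1,\dots,m-1\}$. It freezes the live hosts $h\le c$, and answers for all frozen hosts according to their limits. It accepts the rates of the live hosts $h>c$ and raises their $b_h$ by $d_h$. The resulting value of $U_{j-1}$ is

$$U(c)=\sum_{h=c+1}^{m-1}(Y_h-D_h+D_c)_+^{\,j-1}.$$

The adversary takes a cut maximizing $U(c)$.

To analyze this choice, use $t_+^{\,j}-(t-d)_+^{\,j}\le jd\,t_+^{\,j-1}$ for $d\ge0$, and telescope over the cuts. Since $Y_h\le1$, each live host satisfies

$$Y_h^{\,j}\le(Y_h-D_h)_+^{\,j-1}+j\sum_{c=i}^hd_c\,(Y_h-D_h+D_c)_+^{\,j-1}.$$

The summand with $c=h$ is at most $d_h$. Summing over $h$ gives

$$U_j\le U(i-1)+j\sum_{c=i}^{m-1}d_c\,(U(c)+1).$$

Therefore

$$U_j+1\le(1+j\varepsilon)(U_{j-1}+1). \tag{5}$$

This also holds trivially when no host is live.

At the end, suppose that a live host $h$ has $Y_h>0$. Set $R_g=b_g$ for all other hosts $g<m$. Both $R_h=b_h$ and $R_h=b_h+Y_h/2$ are consistent with all answers, and by (4) they have different optima. A correct algorithm must therefore force $U_0=0$. By (5),

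$$1+\sum_{h<m}(1-h\delta)_+^{\,k}\le\prod_{j=1}^k(1+j\varepsilon).$$

Let $\delta\to0$. ∎

Together with Theorem 3.1, this determines the deterministic complexity at exposure 1 to within one round. The next result shows that the leading term is due neither to determinism nor to the demand for exactness.

**Theorem 3.5.** *Let $m\ge3$ and $k\ge1$, and give each of $m$ hosts one page with $\mu=\Delta=1$. For every randomized algorithm whose rounds have exposure at most 1, there are limits with $F^*\ge1/2$ for which the expected freshness of the rates served in round $k$ is at most*

$$5\sqrt{m^{-1/k}\ln m}.$$

*Proof.* We give a distribution of limits on which every deterministic algorithm obeys this bound. Averaging then proves the claim.

Let $\theta=(m^{1/k}\ln m)^{-1/2}\in[1/m,1]$ and $a=\theta/m$. Under the distribution $\mathbb Q$, the limits are independent, with

$$\mathbb Q(R_h\ge x)=\min\{1,a/x\}.$$

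Let $\mathbb P_h$ be the same distribution except that $R_h=\infty$. The hard distribution picks a *special* host $h$ uniformly and then samples from $\mathbb P_h$. Spending the whole budget on the special host shows that $F^*\ge1/2$.

A host contributes at most $\min\{\ell_h,1\}$ to the freshness. The nonspecial hosts therefore contribute, in expectation, at most

$$m\,a\,(1+\ln(1/a))\le3\theta\ln m. \tag{6}$$

Let $B_h^t$ be the value of $\max\{a,\ell_h\}$ after $t$ rounds. The limit vectors consistent with a given history form a product set. For an open host $h$, the corresponding factor is $\{R_h\ge\ell_h\}$, which has $\mathbb Q$-probability $a/B_h^t$. Thus, on $t$-round histories, the density of $\mathbb P_h$ with respect to $\mathbb Q$ is

$$\mathbf 1\{h\text{ open}\}\cdot B_h^t/a.$$

Let $d_h$ be the exposure at host $h$ in round $t+1$, taken to be zero for closed hosts. It is determined by the first $t$ rounds, and $B_h^{t+1}\le B_h^t+d_h$. Changing measure gives

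$$\frac1m\sum_h\mathbb E_{\mathbb P_h}\!\left[\frac{B_h^{t+1}}{B_h^t}\right]\le1+\frac1{ma}\,\mathbb E_{\mathbb Q}\!\left[\sum_hd_h\right]\le1+\frac1\theta .$$

By the AM–GM inequality, $(B_h^k/a)^{1/k}$ is at most the average of these $k$ successive ratios. Also, $\min\{\ell_h,1\}\le(B_h^k)^{1/k}$ after round $k$. The special host's expected contribution is therefore at most

$$a^{1/k}(1+1/\theta)\le2m^{-1/k}/\theta.$$

Add (6) and substitute the value of $\theta$. ∎

An output policy within the budget can be treated as one further round, so the theorem covers outputs too. It has two consequences.

- For fixed $\delta>0$ and $k\le(1-\delta)\ln m/\ln\ln m$, the bound tends to zero as $m\to\infty$.
- For large $k$, taking $m=\lceil(k\ln^2k)^k\rceil$ makes the bound less than $1/4$. The expected loss is then at least $1/(4m)=k^{-(1+o(1))k}$.

Hence the best worst-case loss after $k$ rounds of exposure at most 1 is $k^{-(1+o(1))k}$, by Theorem 3.1. With budgeted rounds it is $e^{-\Theta(k\log k)}$, by Corollary 3.3.

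### 3.5 Staying Within the Request Budget

Corollary 3.3 roughly doubles the number of rounds. We now reduce this overhead to an additive constant.

**Theorem 3.6.** *For all sufficiently large $m$, a deterministic algorithm solves Problem 1 in $\kappa(m)+33$ budgeted rounds. Consequently, the deterministic budgeted round complexity is $\kappa(m)+O(1)$.*

The difficulty is that probing a host requires sending its verified rate $\ell_h$ again. We keep this expense small by probing only a prefix of the hosts. We also double their verified rates, which will limit how often a host that matters can be skipped.

Let $k=\kappa(m)$ be large, and set

$$\eta=\frac{8\ln k}{k},\qquad\beta=1-4\eta>0,\qquad\gamma=\beta\,(1-1/k).$$

A host is *active* if it is open and $\ell_h<1$. It is *light* if $\ell_h\le\eta$.

> **Algorithm 2: BudgetedProbeCrawl**
>
> Initialize $w_h=\beta/m$. Repeat the following for $k+33$ rounds, or until no host is active. Then return the safe policy.
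>
> 1. Order the active hosts by non-increasing price.
> 2. **Solo round.** If the first host is not light, try rate 1 on it and 0 elsewhere.
> 3. **Regular round.** Otherwise:
>    - Let $B$ be the shortest prefix of the light active hosts with $\sum_{h\in B}\ell_h>\eta$. If no such prefix exists, let $B$ contain all light active hosts.
>    - Try $x_h=2\ell_h+w_h$ on $B$ and 0 elsewhere.
>    - Order the hosts of $B$ that remain active by non-increasing new price. Let $A_h$ be the sum of their weights up to and including $h$.
>    - Multiply each such $w_h$ by $1/k+\gamma ke^{-kA_h}$. Multiply the weights of all other active hosts by $1/k$.

The total active weight stays at most $\beta$. Indeed,

$$\sum_hw_hke^{-kA_h}\le\int_0^\infty ke^{-kA}\,dA=1,$$

so the new total is at most $\beta/k+\gamma=\beta$. Since $\sum_{h\in B}\ell_h\le2\eta$, a regular round has total rate at most $4\eta+\beta=1$. Thus every round is budgeted. A solo round makes its host inactive.

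Call an active host *pending* if $p_h>\lambda^*$. Every short host is pending, and pending hosts precede all other active hosts in the order. A pending host satisfies $\ell_h\le x_h^*$ by (2). A host that stops being pending never becomes pending again. Theorem 3.6 reduces to the following lemma.

**Lemma 3.7.** *If each of the first $T\ge1$ rounds begins with some host pending, then $m\ge(\gamma k)^{T-1}e^{-k}$.*

*Proof.* Let $r$ of these rounds be regular and $r'$ be solo. Number the regular rounds $1,\dots,r$. The very first round is regular, so $r\ge1$.

Let $a_t$ be the total increase of $\ell_h$ in regular round $t$, summed over the hosts that are still pending after it. Since a pending host has $\ell_h\le x_h^*$,

$$\sum_ta_t\le1.$$

Call a regular round *crowded* if it leaves some light pending host out of $B$. In that case all hosts in $B$ are pending and $\sum_{h\in B}\ell_h>\eta$. Call regular round $t$ *costly* if it is crowded or $a_t>\eta/2$. Let $C$ be the number of costly rounds, and let $\alpha$ be the sum of their $a_t$.

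*Step 1: $C+r'\le4\alpha/\eta$.* Consider a probe of a host $h$ with $\ell_h>0$, made in a crowded or solo round. Charge it to the previous probe of $h$. That probe took place in a regular round $t$, left $h$ pending, and increased $\ell_h$ by at least half of its current value. We claim that round $t$ is costly.

If the later round is solo, then $\ell_h>\eta$, so $a_t>\eta/2$.

Otherwise, we may assume that round $t$ is not crowded. Regular round $t+1$ is crowded, since it is either the later round or a round that skips the light pending host $h$. Every host probed in round $t+1$ was light and pending at the start of round $t$, and so was probed in round $t$. Each remained pending and had its verified rate at least doubled. These rates now sum to more than $\eta$, so again $a_t>\eta/2$.

In each crowded or solo round, the probed hosts have total verified rate above $\eta$. No probe is charged twice. There are therefore at most $2\alpha/\eta$ crowded and solo rounds in total. At most $2\alpha/\eta$ regular rounds have $a_t>\eta/2$. This proves Step 1.

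*Step 2: growth of one weight.* Let $h$ be the first active host in regular round $r$. It is light and pending then, and hence at all earlier times.

In a non-costly regular round $t<r$, this host belongs to $B$. The hosts up to and including it in the new order are pending, and each had its verified rate increased by at least its weight. Thus $A_h\le a_t$, and $w_h$ is multiplied by at least $\gamma ke^{-ka_t}$. In a costly round it is multiplied by at least $1/k\ge\gamma k\cdot k^{-2}$.

The weight starts at $\beta/m$ and never exceeds $\beta$. It follows that

$$m\ \ge\ (\gamma k)^{r-1}e^{-k(1-\alpha)}k^{-2C}\ \ge\ (\gamma k)^{T-1}e^{-k}\cdot e^{k\alpha}k^{-2(C+r')}.$$

By Step 1 and the choice of $\eta$, we have $k^{2(C+r')}\le e^{k\alpha}$. ∎

*Proof of Theorem 3.6.* We have $m\le k!\le e\sqrt k\,(k/e)^k$. Lemma 3.7 gives

$$(\gamma k)^{T-1-k}\le e\sqrt k\,\gamma^{-k}=O(k^{32.5}).$$

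Since $\gamma\to1$, this forces $T\le k+33$ for large $k$. The lemma does not depend on when the loop is stopped, so no host can be pending after $k+33$ rounds. The safe policy is then optimal by (3).

The finitely many remaining values of $m$ can be handled by Corollary 3.3. Theorem 3.4 supplies the lower bound. ∎

### 3.6 Implementation Considerations

As a function of $\lambda^{-1/2}$, each $\min\{\ell_h,f_h(\lambda)\}$ is piecewise linear with at most $|S_h|+1$ breakpoints. Sorting the breakpoints yields all prices, all slacks, and the safe policy in $O(n\log n)$ real operations per round.

Algorithm 2 is of asymptotic interest only. We have not optimized its constants, and its parameters are defined only for astronomically large $m$.

Algorithm 1 has no such restriction. For 1,688 hosts, it needs seven rounds of exposure at most $R$, and Theorem 3.4 shows that six are necessary in the worst case. Twelve such rounds suffice for 400 million hosts. Its rounds may use a total rate of up to $2R$. If that is unavailable, Corollary 3.3 handles 1,688 hosts in 20 budgeted rounds.

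## 4 RELATED WORK

Our objective comes from Cho and Garcia-Molina [4] and Azar et al. [1]. The constrained problem and the algorithm that motivates our model are due to Kolobov et al. [10]. Work on learning to crawl, such as [14], treats unknown change rates rather than unknown limits.

PoliteBinaryLambdaCrawl follows the variable-fixing principle of Bitran and Hax [3]. Examples on which such methods take linearly many iterations are known for continuous quadratic knapsack; see Cominetti et al. [5]. We do not claim that phenomenon as new. Our contribution in Section 5 is the exact loss after any given number of iterations.

The closest feedback model is the dark pool problem of Ganchev et al. [7]. There, a budget is divided among venues, and a capacity is observed when it is exceeded. Capacities are redrawn at random in each round, all consumed units have equal value, and the guarantee is near-optimality after polynomially many rounds. Allocation with unknown demands or thresholds has also been studied through regret and cumulative loss [8, 11, 12]. Karp et al. [9] study the cost of probing for the available bandwidth of a single connection.

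Bei et al. [2] solve linear programs with hidden constraints using unrestricted trials, each of which returns the index of one violated constraint. Fatourou et al. [6] bound the number of rate updates that certain flow control algorithms need to reach max-min fairness.

Bounds of order $\log/\log\log$ obtained by comparing a product with a sum are familiar, for example from Radzik's analysis of Newton's method [13]. The planted change of measure in Theorem 3.5 is also a standard technique. We know of no earlier result that determines the number of rounds needed for concave allocation under fixed hidden capacities.

## 5 WORST-CASE EVALUATION OF PoliteBinaryLambdaCrawl

This section measures the distance between PoliteBinaryLambdaCrawl and the optimal convergence rate of Section 3. The evaluation is analytical.

### 5.1 Setup

As in [10], assume that some host has an infinite limit. An iteration solves the problem on the unfixed hosts, using the remaining budget and ignoring their limits. It then fixes each violated host at its limit. Trying these rates together with those of the previously fixed hosts is a budgeted round.

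The *$k$-iteration policy* crawls the hosts fixed in the first $k$ iterations optimally at their limits. All other hosts keep their rates from iteration $k$. If the algorithm has already terminated, the policy is its output. For $k=1$, this is the throttling heuristic RespectfulBinaryLambdaCrawl of [10], with each throttled host's rate divided optimally among its pages.

Define

$$\sigma_0=0,\qquad\sigma_j=\min_{r>1}\ r^2\left(\sigma_{j-1}+\frac1{r-1}\right). \tag{7}$$

### 5.2 Results

**Theorem 5.1.** *For every $k\ge1$, the supremum over all instances of the loss of the $k$-iteration policy is*

$$L_k=\frac1{(1+\sqrt{\sigma_k})^2}.$$

*It is approached on instances with $k+1$ single-page hosts, which require $k+1$ iterations. Moreover, $L_1=1/9$ and $L_k\sim1/(2k^2)$.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $L_k$, rounded | 11.11% | 4.89% | 2.78% | 1.80% | 1.26% | 0.93% |

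*Proof.* Put $v_i=\sqrt{\Delta_i/\mu_i}$ and $s=\lambda^{-1/2}$. The unconstrained rate of page $i$ at parameter $s$ is

$$\rho_i(s)=\mu_iv_i(s-v_i)_+.$$

*Upper bound.* Scale the importances so that $M=1$. We may assume that each of the first $k$ iterations finds a violation. Let $s_j$ be the parameter in iteration $j$, with $s_0=0$. Let $m_j$ be the total importance of the hosts fixed in that iteration, and let $g_j>0$ be their total excess rate.

Iteration $j+1$ distributes exactly $g_j$ of additional rate among the unfixed hosts. None of them exceeded its limit in iteration $j$. Hence $s_{j+1}>s_j$ and $g_{j+1}\le g_j$.

Let $z_j\in(0,s_j)$ maximize $z(s_j-z)$ over $z\ge s_{j-1}$. Every page satisfies

$$\rho_i(s_j)-\rho_i(s_{j-1})\le\mu_iz_j(s_j-z_j).$$

For $v_i\ge s_{j-1}$ this follows from the definition of $z_j$. For $v_i<s_{j-1}$, compare with $z=s_{j-1}$. The excess of a newly fixed host is at most its increase in rate, so

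$$g_k\le g_j\le m_jz_j(s_j-z_j)\qquad(j\le k).$$

Define

$$\tau_j=s_j^2\sum_{t\le j}\frac1{z_t(s_t-z_t)},\qquad\tau_0=0.$$

With $r=s_j/z_j>1$, the inequality $z_j\ge s_{j-1}$ gives $\tau_j\ge r^2(\tau_{j-1}+1/(r-1))$. By induction, $\tau_k\ge\sigma_k$. If $\omega\in(0,1)$ is the importance of the hosts still unfixed, then

$$1-\omega=\sum_{j\le k}m_j\ge\frac{g_k\sigma_k}{s_k^2}. \tag{8}$$

The algorithm's final output is optimal [10, Theorem 3.2], and it agrees with the $k$-iteration policy on the fixed hosts. On the other pages, it raises $\rho_i=\rho_i(s_k)$ by amounts $e_i\ge0$ summing to $g_k$. To see that $e_i\ge0$, note that later parameters are larger and that a host fixed later has a limit at least equal to its rate in iteration $k$.

Let $H(a,b)=ab/(a+b)$. This function is non-decreasing in each argument. It is also concave and homogeneous, and hence superadditive. For $e_i>0$, the gain on page $i$ is

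$$\left(\frac{(\rho_i+\Delta_i)^2}{\mu_i\Delta_ie_i}+\frac{\rho_i+\Delta_i}{\mu_i\Delta_i}\right)^{-1}\le H\!\left(\frac{e_i}{s_k^2},\mu_i\right),$$

because $\rho_i+\Delta_i\ge s_k\sqrt{\mu_i\Delta_i}$ and $\rho_i\ge0$. Summing, and using (8) and Cauchy–Schwarz, bounds the loss by

$$H\!\left(\frac{1-\omega}{\sigma_k},\omega\right)=\left(\frac{\sigma_k}{1-\omega}+\frac1\omega\right)^{-1}\le\frac1{(1+\sqrt{\sigma_k})^2}.$$

*Tightness.* Let $r_j$ attain the minimum in (7). Set $v_1=1$ and $s_j=v_{j+1}=r_jv_j$ for $1\le j\le k$. Give host $j$ one page with $\Delta_j=\mu_jv_j^2$, where

$$\mu_j=\frac1{v_j(s_j-v_j)}\quad(j\le k),\qquad\mu_{k+1}=\frac{\sqrt{\sigma_k}}{s_k^2}.$$

Hosts $1,\dots,k$ have a small limit $\delta>0$, and host $k+1$ has no limit.

At parameter $s_j$, host $j$ demands rate 1 and all later hosts demand nothing. Iteration $j\le k$ therefore gives the whole remaining budget to host $j$ and fixes only that host. As $\delta\to0$, the value of the $k$-iteration policy tends to zero, while

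$$F^*\to\frac{\mu_{k+1}}{1+\Delta_{k+1}}=\frac{\mu_{k+1}}{1+\sqrt{\sigma_k}}.$$

The induction for $\tau_j$ now holds with equality, taking $z_j=v_j$. Thus $\sum_{j\le k}\mu_j=\sigma_k/s_k^2$, and $M=\mu_{k+1}(1+\sqrt{\sigma_k})$. The loss tends to $L_k$.

*Asymptotics.* Write $\sigma_j=t_j(t_j-1)/2$ with $t_j\ge1$, so that $t_0=1$. Differentiation shows that the minimum defining $\sigma_{j+1}$ is attained at $r=1+1/t_j$. This gives

$$\sigma_{j+1}=\frac{(t_j+1)^3}{2t_j}.$$

In particular, $\sigma_1=4$. Rearranging yields

$$(t_{j+1}-t_j-2)(t_{j+1}+t_j+1)=1+1/t_j.$$

Hence $t_{j+1}-t_j>2$ and $t_{j+1}-t_j\to2$. It follows that $t_k\sim2k$ and $\sigma_k\sim2k^2$. ∎

## 6 CONCLUSION

When limits are fixed and are revealed exactly upon violation, finding the optimal polite crawl policy on $m$ hosts takes $\kappa(m)+O(1)$ budgeted rounds for the best deterministic algorithm. PoliteBinaryLambdaCrawl can take $m$. Its first few iterations are always good in additive terms, but its worst-case loss decays as $1/(2k^2)$, whereas the optimal decay is $e^{-\Theta(k\log k)}$.

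We have not determined the exact additive constant for budgeted rounds. For randomized algorithms, our bounds agree only in the leading term. Limits that drift over time or are observed with noise lie outside our model, and we have not evaluated the algorithms on crawl data.
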